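# A Short Proof that Random Multilinear Formulas Can Be Reconstructed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Lokam gave a randomized polynomial time algorithm that reconstructs a random multilinear formula from blackbox access to its output. We give a short proof of their theorem, in a stronger form. The algorithm is deterministic, and its error bound is meaningful over fields of polynomial size, in every characteristic.

The proof works with the logarithmic gradient $\nabla f/f$ in place of $f$. At a gate $f=AB+CD$, the vanishing $2\times2$ minors of one matrix reveal the variable sets of $A,B,C,D$. The logarithmic gradients of these four polynomials are then found by intersecting lines in a plane. The only outside result we use is the DeMillo–Lipton–Schwartz–Zippel lemma.

## 1 Introduction

The reconstruction problem asks for a small formula or circuit computing a polynomial $f\in\mathbb F[x_1,\dots,x_n]$ that we can only evaluate at points of our choice. Efficient worst-case algorithms are known for restricted models, among them sparse polynomials [KS01], read-once formulas [SV14], and multilinear depth-4 circuits of top fan-in two [GKL12]. The survey [SY10] gives more background.

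Gupta, Kayal and Lokam [GKL11] showed that *random* multilinear formulas of logarithmic depth can be reconstructed efficiently. Gupta, Kayal and Qiao [GKQ14] later treated formulas whose leaves are random affine forms in all the variables. Medini and Shpilka [MS21] observed that the latter algorithm also works when the leaf forms are linearly independent. Neither result covers the distribution of [GKL11], whose linear forms are sparse and far outnumber the variables. We know of no earlier proof for this distribution other than the original one.

That proof finds the variable sets at a gate by exhaustive search over a seed of $\Theta(\log n)$ variables. Its analysis uses a second distribution on formulas, a classification of pencils of rank two, an irreducibility lemma, and estimates on the number and independence of monomials. It then reaches the subformulas through blackbox factoring and a degree-by-degree recovery of homogeneous components. In this paper, one $2\times2$ determinant calculation replaces the first part (Theorem 5.5), and one intersection of two lines replaces the second (Theorem 5.4).

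We take from [GKL11] the top-down recursion, the division of the variables into four blocks, and the idea of recognizing the blocks by a rank condition. Our minors are a constant-size form of their rank-two test. The numerators of the off-diagonal entries of our Hessian are the *commutators* that Shpilka and Volkovich used for factoring and for read-once reconstruction [SV10, SV14]. Identity (2) below is the familiar formula for the derivatives of the logarithm of a sum. Passing from generic to random coefficients is also standard; see, for example, [GKS20].

## 2 Definitions and Main Result

An **arithmetic formula** is a tree of $+$ and $\times$ gates with variables or constants at the leaves. Each edge entering a $+$ gate has a **label** in $\mathbb F$, and the gate computes the corresponding linear combination. The **size** is the number of leaves. A formula is **syntactically multilinear** if the two inputs of each $\times$ gate use disjoint sets of variables. We write $\hat\Phi$ for the polynomial computed by $\Phi$. We identify a gate $g$ with its polynomial, and write $X_g\subseteq[n]$ for the indices of the variables below it.

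**The distribution of [GKL11].** Fix a finite field $\mathbb F$ and a positive integer $\beta$. Call a partition into two parts *balanced* if their sizes differ by at most one. A random formula on $Y\subseteq[n]$ is built as follows.

*Case 1: $|Y|\le\beta$.* Return the single $+$ gate $\sum_{i\in Y}c_ix_i$.

*Case 2: $|Y|>\beta$.* Choose two independent, uniformly random balanced partitions $Y=X_A\sqcup X_B=X_C\sqcup X_D$. Build $A,B,C,D$ independently on these sets, and return
$$f=\alpha\,AB+\alpha'\,CD.$$

All labels $c_i,\alpha,\alpha'$ are independent and uniform in $\mathbb F$. Let $\mathcal D$ be the resulting distribution for $Y=[n]$. The size of $\Phi\sim\mathcal D$ depends only on $n$ and $\beta$.

**Theorem 2.1.** *There is a deterministic algorithm that, given $n$, $\beta$ and blackbox access to $\hat\Phi$ for $\Phi\sim\mathcal D$, runs in polynomial time and uses $O(n^5)$ queries and field operations. It outputs a syntactically multilinear formula $\Psi$ of size at most $\mathrm{size}(\Phi)$, and*
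$$\Pr_{\Phi}[\hat\Psi\ne\hat\Phi]\ \le\ O(n^6)\left(\frac1{|\mathbb F|}+2^{-\beta}\right).$$

The main theorem of [GKL11] (Theorem 2.2 there) takes $\beta=\Theta(\log^3n)$, allows randomization, and bounds the error by $2^{O(n)}/|\mathbb F|+n^{-\Omega(1)}$. It therefore follows from Theorem 2.1.

If $n\le\beta$, then $\hat\Phi$ is a linear form and $n$ queries determine it. If $|\mathbb F|=2$, the error bound is vacuous. So we assume $n>\beta$ and $|\mathbb F|\ge3$.

## 3 Basic Idea and Approach

Call the $+$ gates **nodes**. A node is **linear** in Case 1 and **inner** in Case 2. The two partitions at an inner node cut its variables into four **blocks**:
$$\begin{array}{c|c} X_A\cap X_C & X_A\cap X_D\\ \hline X_B\cap X_C & X_B\cap X_D\end{array}$$
Two distinct blocks are **adjacent** if they share a row or column of this table, and **opposite** otherwise. The sets $X_A,X_B,X_C,X_D$ are the unions of adjacent pairs. Hence the blocks and the opposite pairs determine both partitions, up to the order of the factors and of the summands.

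**Finding the blocks.** The Hessian of $\log f$ is a combination of the Hessians of $\log AB$ and $\log CD$ and a matrix of rank one. The first two vanish between opposite blocks, so all $2\times2$ minors there are zero. We show that enough of the other minors are nonzero to identify the blocks.

**Reaching the subformulas.** Take two coordinates in $X_A\cap X_D$. In this plane, $\nabla f/f$ lies on the line through $\nabla A/A$ and $\nabla D/D$. Changing a variable of $X_B\cap X_C$ moves it along the line, so two queries determine the line. Changing a variable of $X_B\cap X_D$ turns the line about $\nabla A/A$, so two more queries determine that point. The overhead is a factor of four per level, which is polynomial over $O(\log n)$ levels.

## 4 Preliminaries and Notations

**Lemma 4.1** ([DL78, Zip79, Sch80])**.** *A nonzero polynomial of total degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.*

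**Logarithmic derivatives.** Let $\partial_i$ be the formal derivative with respect to $x_i$. For a nonzero polynomial $g$, define a vector $L^g$ and a symmetric matrix $H^g$ by
$$L^g_i=\frac{\partial_ig}{g},\qquad H^g_{ij}=\partial_jL^g_i=\frac{g\,\partial_i\partial_jg-\partial_ig\,\partial_jg}{g^2}.$$
Entries indexed by a variable absent from $g$ are zero. The product rule gives
$$L^{gh}=L^g+L^h,\qquad H^{gh}=H^g+H^h.\tag{1}$$
For a nonzero sum $f=\alpha g+\alpha'h$, put $\lambda=\alpha g/f$, $\mu=1-\lambda$ and $w=L^g-L^h$. Then
$$L^f=\lambda L^g+\mu L^h,\qquad H^f=\lambda H^g+\mu H^h+\lambda\mu\,ww^{T}.\tag{2}$$
The first identity is immediate. The second is its derivative, because $\partial_j\lambda=\lambda(L^g_j-L^f_j)=\lambda\mu w_j$.

**The query points.** Fix $\theta\in\mathbb F\setminus\{0,1\}$. All queries lie in the cube $Z=\{1,\theta\}^n$, and $\mathbf 1$ denotes its all-ones point. For $z\in Z$, let $z^j$ be $z$ with coordinate $j$ switched, and let $\delta=\pm(\theta-1)$ be the change in that coordinate. If $g$ is multilinear, then
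$$g(z^j)=g(z)+\delta\,\partial_jg(z).\tag{3}$$
Suppose also that $g$ has no zero on $Z$. Applying (3) to $g$ and to $\partial_ig$ gives, for all $i,j$ (possibly equal),
$$L^g_i(z^j)-L^g_i(z)=\delta\,\frac{g(z)}{g(z^j)}\,H^g_{ij}(z).\tag{4}$$

**Depth.** The depth of a node is the number of $\times$ gates above it. At depth $t$ there are at most $4^t$ nodes, each with at most $\lceil n/2^t\rceil$ variables. Inner nodes have at least two variables, so every depth satisfies $2^t<2n$. In particular there are $O(n^2)$ nodes.

## 5 Reconstructing Multilinear Formulas

### 5.1 Structural Properties of Formulas from $\mathcal D$

We need three elementary lemmas, whose proofs are in Appendix A. The **shape** of a formula is what remains when its labels are erased. A shape is **good** if every block of every inner node has at least two elements.

**Lemma 5.1.** *The shape of $\Phi\sim\mathcal D$ is good with probability $1-O(n^62^{-\beta})$.*

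Fix a good shape. Its **generic formula** has distinct indeterminates as labels, and is defined over the field $K$ of rational functions in them over $\mathbb F$. Unless random labels are mentioned, all statements below concern the generic formula. A rational function is **free of** a gate $g$ if it involves no label of the subformula rooted at $g$. It may involve any other indeterminates.

**Lemma 5.2** (Independence)**.** *Let $g$ be a $+$ or $\times$ gate and let $z\in Z$. Then $g(z)\neq0$. Moreover, if $i,j\in X_g$ are distinct, $a,b,c$ are free of $g$, and*
$$a+b\,L^g_i(z)+c\,L^g_j(z)=0,$$
*then $a=b=c=0$.*

At an inner node $f=\alpha AB+\alpha'CD$, we write $p,q,P,Q,H$ for the values of $L^{AB},L^{CD},H^{AB},H^{CD},H^f$ at a given $z\in Z$. Then (2) reads
$$H=\lambda P+\mu Q+\lambda\mu\,ww^T,\qquad w=p-q,\quad\lambda=1-\mu.\tag{5}$$
The entries of $p,q,P,Q$ lie in the field generated by the labels of $A,B,C,D$. The ratio $\lambda/\mu=(\alpha/\alpha')\cdot(AB/CD)(z)$ is transcendental over that field, and hence so is $\mu$. **We may therefore treat $\mu$ in (5) as a new indeterminate**, free of every gate.

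**Lemma 5.3.** *For every node $g$, every $z\in Z$ and all $i,j\in X_g$ (possibly equal), we have $H^g_{ij}(z)\ne0$ and $L^g_i(z^j)\ne L^g_i(z)$.*

### 5.2 Simulating Access to Subformulas

**Theorem 5.4.** *Let $f=\alpha AB+\alpha'CD$ be an inner node whose two partitions are known. For each $R\in\{A,B,C,D\}$ and $z\in Z$, the vector $L^R(z)$ can be computed from the values of $L^f$ at four points of $Z$, with $O(1)$ field operations per coordinate.*

*Proof.* By symmetry, take $R=A$. Choose $j\in X_B\cap X_C$ and $l\in X_B\cap X_D$, and query $L^f$ at $z$, $z^j$, $z^l$ and $z^{lj}=(z^l)^j$.

Let $i,k$ be distinct elements of $X_A\cap X_D$, and let $\pi:K^n\to K^2$ be the projection to these two coordinates. Put
$$a=\pi L^A(z),\qquad d=\pi L^D(z),\qquad d'=\pi L^D(z^l).$$
Lemma 5.3 gives $d\ne d'$. The line through $d$ and $d'$ has an equation whose coefficients are free of $A$, so by Lemma 5.2 it misses $a$. Thus $ad$ and $ad'$ are two lines that meet exactly at $a$.

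By (1) and (2), at every point of $Z$ we have
$$\pi L^f=\lambda\,\pi L^A+(1-\lambda)\,\pi L^D.$$
Now $A$ involves neither $x_j$ nor $x_l$, and $D$ does not involve $x_j$. Hence $\pi L^f(z)$ and $\pi L^f(z^j)$ lie on $ad$, while $\pi L^f(z^l)$ and $\pi L^f(z^{lj})$ lie on $ad'$. By Lemma 5.3, each of these pairs consists of distinct points. So we know both lines, and their intersection is $a$.

This gives all coordinates of $L^A(z)$ in $X_A\cap X_D$. Exchanging $(C,j)$ with $(D,l)$ gives those in $X_A\cap X_C$ from the same four queries. The remaining coordinates are zero. ∎

### 5.3 The Reconstruction Algorithm

**Algorithm** `RECOVER`

**Input:** the set $Y=X_f$ of a node $f$, and an oracle for $L^f$ on $Z$.

**Output:** a formula for $f/f(\mathbf 1)$.

**Step 1** *Linear nodes.* If $|Y|\le\beta$, return $\sum_{i\in Y}L^f_i(\mathbf 1)\,x_i$.

**Step 2** *Finding the partitions.* Form the $Y\times Y$ matrix
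$$M_{ij}=L^f_i(\mathbf 1^j)-L^f_i(\mathbf 1).$$
Put distinct $i,k$ in the same block if some $2\times2$ minor on rows $i,k$ vanishes. Declare distinct blocks $U,V$ opposite if some $2\times2$ minor with rows in $U$ and columns in $V$ vanishes. Read off $X_A,X_B,X_C,X_D$.

**Step 3** *Recursion.* For each $R\in\{A,B,C,D\}$, call `RECOVER` on $X_R$ with the oracle of Theorem 5.4. Let $\Psi_R$ be the result.

**Step 4** *Finding the labels.* Pick any $i\in Y$. Query $p_i=L^A_i(\mathbf 1)+L^B_i(\mathbf 1)$ and $q_i=L^C_i(\mathbf 1)+L^D_i(\mathbf 1)$. Return
$$\lambda\,\Psi_A\Psi_B+(1-\lambda)\,\Psi_C\Psi_D,\qquad\text{where }\ \lambda=\frac{L^f_i(\mathbf 1)-q_i}{p_i-q_i}.$$

The algorithm of Theorem 2.1 calls `RECOVER` at the root, where (3) supplies each value of $L^{\hat\Phi}$ from $n+1$ blackbox queries. It then multiplies the two top labels by $\hat\Phi(\mathbf 1)$. It gives up and outputs $x_1$ if it meets a division by zero, or if Step 2 does not produce two balanced partitions whose four blocks each have at least two elements. So the output is always syntactically multilinear and of size at most $\mathrm{size}(\Phi)$.

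*Proof of Theorem 2.1.*

**Running time.** By Theorem 5.4, an oracle call at depth $t$ costs $O(4^tn)$ queries and field operations. A node at that depth has $m=O(n/2^t)$ variables. Apart from its recursive calls, it makes $O(m)$ oracle calls at depths $t$ and $t+1$ and computes $O(m^4)$ minors. The total cost is
$$\sum_{t:\ 2^t<2n}4^t\cdot O\!\left(\frac n{2^t}\cdot4^tn+\frac{n^4}{16^t}\right)=O(n^5).$$

**Correctness for generic labels.** Fix a good shape and run the algorithm over $K$ on its generic formula. Step 1 is clearly correct. By (4), $M$ is obtained from $H^f(\mathbf 1)$ by multiplying the columns by nonzero scalars, so the two matrices have the same vanishing minors. Theorem 5.5, proved in the next subsection, therefore shows that Step 2 is correct. By Theorem 5.4 and induction, $\Psi_R$ computes $R/R(\mathbf 1)$.

In Step 4, $p_i$ is free of $CD$, so $p_i\ne q_i$ by Lemma 5.2. By (2), the computed $\lambda$ equals $\alpha A(\mathbf 1)B(\mathbf 1)/f(\mathbf 1)$. Hence the returned formula computes $f/f(\mathbf 1)$.

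**From generic to random labels.** For a node $g$ and $z\in Z$, the values $g(z)$ and $\partial_ig(z)$ are polynomials in the labels. By induction on $g$, their degree is less than $|X_g|\le n$. In the generic run, every simulated oracle returns the exact vector $L^g(z)$. So each element of $K$ that occurs in the run arises from such values and from constants by $O(1)$ operations. It is therefore a quotient of polynomials of degree $O(n)$, whatever the depth of the recursion.

Let $\Pi$ be the product of these numerators and denominators over all nonzero elements in the run. Then $\Pi$ is a nonzero polynomial of degree $O(n^6)$, determined by the shape. By Lemma 4.1, it vanishes at the random labels with probability $O(n^6)/|\mathbb F|$.

Suppose it does not vanish. Then substitution of the random labels is defined on every element of the run, respects every operation, and preserves the outcome of every zero test. By induction on the steps, the actual run is the image of the generic run, and so its output is correct. Adding the probability from Lemma 5.1 that the shape is not good gives the stated bound. ∎

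### 5.4 Uniqueness of the Partition

It remains to justify Step 2. Since every block has at least two elements, parts 1 and 3 below show that this step finds the blocks. Parts 1 and 2 show that it finds the opposite pairs.

**Theorem 5.5.** *Let $f$ be an inner node, $z\in Z$ and $H=H^f(z)$. For $i,j,k,l\in X_f$ with $i\ne k$ and $j\ne l$, put $\Delta=H_{ij}H_{kl}-H_{il}H_{kj}$.*

1. *If $i,k$ lie in one block and $j,l$ in the opposite block, then $\Delta=0$.*
2. *If $i,k$ lie in one block and $j,l$ in an adjacent block, then $\Delta\ne0$.*
3. *If $i,k$ lie in different blocks, then $\Delta\neq0$.*

*Proof.* We use (5). By (1) and Lemma 5.3, an entry of $P$ is nonzero exactly when its two indices both lie in $X_A$ or both lie in $X_B$. The same holds for $Q$ with $X_C$ and $X_D$. In part 1, the submatrix therefore agrees with that of $\lambda\mu\,ww^T$, and $\Delta=0$.

For parts 2 and 3, suppose $\Delta=0$. We may swap the two summands, the factors within either summand, and the indices $i,k$. We first use this freedom to arrange that, for some $R\in\{B,D\}$,
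$$i,j,l\in X_A,\qquad k\in X_R,\qquad j,l\notin X_R.\tag{6}$$

In part 2, take $i,k\in X_A\cap X_D$ and $j,l\in X_A\cap X_C$, and let $R=D$.

In part 3, we may assume that the partition $X_A\sqcup X_B$ separates $i$ from $k$. Setting $\mu=0$ in $\Delta=0$ gives $P_{ij}P_{kl}=P_{il}P_{kj}$. If the partition also separated $j$ from $l$, exactly one side of this equation would be nonzero. So we may take $i,j,l\in X_A$ and $k\in X_B$, and let $R=B$.

Now put $S=\lambda P+\mu Q$ and expand the determinant:
$$\Delta=(S_{ij}S_{kl}-S_{il}S_{kj})+\lambda\mu\,(S_{ij}w_l-S_{il}w_j)\,w_k-\lambda\mu\,(S_{kj}w_l-S_{kl}w_j)\,w_i .$$
Since $j,l\notin X_R$, columns $j,l$ of $S$ and the entries $w_j,w_l$ are free of $R$. Up to sign and additive terms free of $R$, the entries $w_k$ and $w_i$ are $L^R_k(z)$ and $L^R_i(z)$, the latter being zero if $i\notin X_R$. Lemma 5.2 for $R$ thus forces the coefficient of $w_k$ to vanish. Cancelling $\lambda\mu$ and then setting $\mu=0$, we obtain
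$$P_{ij}\,(p_l-q_l)=P_{il}\,(p_j-q_j).$$
Here $P$ and $p$ are free of $CD$, so Lemma 5.2 for the gate $CD$ gives $P_{ij}=0$. But $i,j\in X_A$ by (6), so $P_{ij}\ne0$, a contradiction. ∎

## References

[DL78] R. A. DeMillo and R. J. Lipton. A probabilistic remark on algebraic program testing. *Information Processing Letters*, 7(4), 1978.

[GKL11] A. Gupta, N. Kayal, and S. Lokam. Efficient reconstruction of random multilinear formulas. In *FOCS*, 2011.

[GKL12] A. Gupta, N. Kayal, and S. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. In *STOC*, 2012.

[GKQ14] A. Gupta, N. Kayal, and Y. Qiao. Random arithmetic formulas can be reconstructed efficiently. *Computational Complexity*, 23, 2014.

[GKS20] A. Garg, N. Kayal, and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. In *FOCS*, 2020. arXiv:2004.06898.

[KS01] A. Klivans and D. A. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

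[MS21] D. Medini and A. Shpilka. Hitting sets and reconstruction for dense orbits in $\mathrm{VP}_e$ and $\Sigma\Pi\Sigma$ circuits. In *CCC*, 2021. arXiv:2102.05632.

[Sch80] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

[SV10] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In *ICALP*, 2010. ECCC TR10-036.

[SV14] A. Shpilka and I. Volkovich. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10, 2014.

[SY10] A. Shpilka and A. Yehudayoff. Arithmetic circuits: A survey of recent results and open questions. *Foundations and Trends in Theoretical Computer Science*, 5(3–4), 2010.

[Zip79] R. Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM*, 1979.

## A Proofs for Section 5.1

### A.1 Proof of Lemma 5.1

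Consider a block $S\cap T$ at a node with $m>\beta$ variables, where $S\in\{X_A,X_B\}$ and $T\in\{X_C,X_D\}$. Given $S$ and $|T|$, the set $T$ is uniform among $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$ sets. Suppose $|S\cap T|\le1$. Since $|S|+|T|\ge m-1$, at most two of the node's variables lie outside $S\cup T$. So $T$ differs from the complement of $S$ in at most three elements, which leaves $O(m^3)$ choices. This event thus has probability $O(m^42^{-m})=O(n^42^{-\beta})$. A union bound over the $O(n^2)$ blocks proves the lemma. ∎

### A.2 Proof of Lemma 5.2

Set $(\alpha,\alpha')=(1,0)$ at every inner node of the subformula rooted at $g$. Then $g$ becomes a product of linear nodes whose variable sets partition $X_g$. Each of these sets is a union of two blocks, so it has at least four elements. In each factor, set one label to $1$ and the others to $0$. Now $g$ is a monomial. Monomials do not vanish on $Z$, so $g(z)\ne0$.

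We can choose this monomial to contain neither $x_i$ nor $x_j$, or $x_i$ but not $x_j$, or $x_j$ but not $x_i$. None of these three substitutions changes $a,b,c$. Applying them in turn to
$$a\,g(z)+b\,\partial_ig(z)+c\,\partial_jg(z)=0$$
gives $a=0$, then $b=0$, then $c=0$. ∎

### A.3 Proof of Lemma 5.3

If $g$ is linear, then $H^g_{ij}(z)=-c_ic_j/g(z)^2\ne0$. If $g$ is inner, then by (5) the coefficient of $\mu^2$ in $H^g_{ij}(z)$ is $-w_iw_j$. Since $p_i$ is free of $CD$, Lemma 5.2 gives $w_i=p_i-q_i\ne0$, and likewise $w_j\ne0$. So $H^g_{ij}(z)\neq0$ in both cases, and the second assertion follows from (4). ∎
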